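\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Tb}{\bar{\mathcal{T}}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\dom}{dom}

\title{Discrete potential mean field games:\\
duality and existence without convexification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the duality, existence and uniqueness results of
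Bonnans, Lavigne and Pfeiffer for discrete potential mean field games with
hard constraints. We minimize a quadratic penalization of the potential
directly over the transition probabilities. This problem is not convex, but a
variation of a single transition law shows that its minimizers are best
responses. One summation identity and a passage to the limit then give all
the results. The proof uses no property of perspective functions and no
duality, minimax, separation or fixed point theorem.
\end{abstract}

\section{Introduction}

Mean field games (MFGs), which go back to J.-M.~Lasry and P.-L.~Lions
\cite{LL} and to M.~Huang, R.~Malham\'e, and P.~Caines \cite{HMC}, describe
the equilibria of a continuum of small agents. A model with discrete time and
finitely many states was analyzed by D.~Gomes, J.~Mohr, and R.~R.~Souza in
\cite{GMS}. A game is called potential when its equilibria can be found by
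minimizing a single criterion.

\paragraph{Framework.}
We consider the model of J.~F.~Bonnans, P.~Lavigne, and L.~Pfeiffer
\cite{BLP}. Each agent controls a Markov chain and pays a congestion cost and
a price. These are subgradients of convex potentials, which may be nonsmooth
and may take the value $+\infty$. Under a qualification condition, it is
proved in \cite{BLP} that the potential problem has the same value as a dual
problem, that the dual solutions form a non-empty bounded set, and that
equilibria correspond to primal-dual solutions. Existence and uniqueness
results follow.

The proof in \cite{BLP} first makes the potential problem convex, by taking the
fluxes as unknowns. It then invokes results on the closedness, the conjugate
and the subdifferential of perspective functions, applies the
Fenchel--Rockafellar theorem, and analyzes seven optimality conditions.
Work on neighboring models also starts from a convex reformulation. Occupation
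measures are combined with a first-order condition in \cite{Geist}, for
differentiable potentials, and with the minimax theorem in \cite{Zahavy}.
A Lagrangian formulation, in terms of measures on decisions, is used in
\cite{LP}.

\paragraph{Contributions.}
We show that neither the convex reformulation nor the duality theorem is
needed. We give the potentials a free argument, and we penalize its distance
to the aggregate generated by the agents. At a minimizer, the rescaled
discrepancy defines a congestion and a price. If the control is not a best
response to them, we partly correct its \emph{last} mistake. The gain is of
first order and the loss is of second order, which is impossible. It then
remains to let the penalty parameter tend to infinity.

The argument relies only on compactness in $\R^d$ and on the definition of
convexity. Under the assumptions of \cite{BLP}, Theorem~\ref{thm:main} below
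contains Theorem~4.4 and Lemma~4.5 of that article, and
Section~\ref{sec:mfg} contains its Propositions~5.2, 5.3, 5.5 and its
Corollary~5.4. We do not discuss its numerical part.

The ingredients have separate precedents. Multipliers were obtained as limits
of penalty residuals by E.~J.~Beltrami \cite{Beltrami} and E.~J.~McShane
\cite{McShane}; see \cite{HS} for a recent account, and \cite{Lu} for augmented
Lagrangian algorithms for constrained Markov decision processes. Identity
\eqref{eq:sum} is the classical verification identity, also known as the
performance difference lemma (see \cite{KL} and \cite[Proposition~1.2]{GL}),
written here with a source term. The correction of a mistake is a form of
policy improvement \cite{Howard}. The closest argument that we know is the
backward induction of J.~Bhandari and D.~Russo \cite[Section~5.4]{BR}, which
shows that stationary points of certain finite-horizon control problems are
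optimal. Our contribution is to combine these ideas into a proof of strong
duality which stays in the original non-convex variables.

\paragraph{Organization of the article.}
Sections~\ref{sec:model} and~\ref{sec:potential} recall the game and the
potential problem. Section~\ref{sec:duality} proves the duality theorem; its
main step is Lemma~\ref{lem:pen}. Section~\ref{sec:mfg} deduces the
characterization, existence and uniqueness of equilibria.

\section{Discrete mean field games}\label{sec:model}

\subsection{Notation}

\paragraph{Sets.}
Fix an integer $T\ge1$ and a non-empty finite set $S$, and put
$\T=\{0,\dots,T-1\}$ and $\Tb=\{0,\dots,T\}$. We write $\R(A)$ for the
Euclidean space of real functions on a finite set $A$, and
\[
\mathcal U=\R(\Tb\times S)\times\R(\T),\qquad
\mathcal K=\R(\Tb\times S)\times\mathcal U .
\]
The probability vectors on $S$ form the simplex $\Delta(S)$. A \emph{control}
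$\pi$ assigns a law $\pi(t,x)=\pi(t,x,\cdot)\in\Delta(S)$ to each
$(t,x)\in\T\times S$. The set $\Delta$ of controls is compact.

\paragraph{Convex analysis.}
We use the convention $0\cdot(+\infty)=0$. Let
$g\colon\R^d\to\R\cup\{+\infty\}$ be proper, that is,
$\dom g=\{g<+\infty\}\neq\emptyset$. Its conjugate
$g^\star(p)=\sup_z\,\langle p,z\rangle-g(z)$ is lower semicontinuous (l.s.c.),
as a supremum of affine functions. The relation $p\in\partial g(z)$ means that
this supremum is attained at $z$. Thus, by definition,
\begin{equation}\label{eq:FY}
g(z)+g^\star(p)-\langle p,z\rangle\ge0,
\quad\text{with equality if and only if } p\in\partial g(z).
\end{equation}

\subsection{Coupled system}

\paragraph{Data and assumption.}
The data are $m_0\in\Delta(S)$, $\alpha\in\R(\T\times S^2)$, and three
functions $\ell$, $F$, $\phi$ with values in $\R\cup\{+\infty\}$, defined
respectively on $\T\times S\times\R(S)$, $\Tb\times\R(S)$, and $\T\times\R$.
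We always assume the following.

\begin{assumption}[Convexity]\label{ass:convex}
The functions $\ell$, $F$, $\phi$ are proper, convex and l.s.c.\ in their last
variable, and each set $\dom\ell(t,x,\cdot)$ lies in $\Delta(S)$.
\end{assumption}

\paragraph{Coupled system.}
For $m\in\R(\Tb\times S)$ and $\pi\in\Delta$, the demand is
\[
Q[m,\pi](t)=\sum_{x,y\in S}m(t,x)\pi(t,x,y)\alpha(t,x,y).
\]
We gather the congestion $\gamma$ and the price $P$ in one variable
$p=(\gamma,P)\in\mathcal U$. For $(u,p)\in\mathcal K$, the \emph{slack} of a
decision $\rho\in\Delta(S)$ at $(t,x)\in\T\times S$ is
\[
r_{u,p}(t,x,\rho)=\ell(t,x,\rho)+\gamma(t,x)
+\sum_{y\in S}\rho(y)\big(\alpha(t,x,y)P(t)+u(t+1,y)\big)-u(t,x).
\]
The system of \cite{BLP}, with unknown $(m,\pi,u,p)$, requires that for all
$t\in\T$, $s\in\Tb$ and $x,y\in S$,
\begin{equation}\label{MFG}\tag{MFG}
\left\{
\begin{array}{cl}
\text{(i)}&\min_{\rho\in\Delta(S)}r_{u,p}(t,x,\rho)=0,\qquad u(T)=\gamma(T),\\[.4em]
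\text{(ii)}&r_{u,p}(t,x,\pi(t,x))=0,\\[.4em]
\text{(iii)}&m(t+1,y)=\sum_{x'\in S}m(t,x')\pi(t,x',y),\qquad m(0)=m_0,\\[.4em]
\text{(iv)}&\gamma(s)\in\partial F(s,m(s)),\\[.4em]
\text{(v)}&P(t)\in\partial\phi(t,Q[m,\pi](t)).
\end{array}
\right.
\end{equation}
The minimum in (i) is finite and attained, since $\ell(t,x,\cdot)$ is proper
and l.s.c.\ on the compact set $\Delta(S)$. Hence, for each $p$, equation (i)
has a unique solution $u=U[p]$, obtained backward in time, and some control
satisfies (ii) for this $u$. We call such a control \emph{greedy for $p$}.
For each $\pi$, equation (iii) has a unique solution $m=m^\pi$. It is
polynomial in $\pi$, and $m^\pi(s)\in\Delta(S)$ for all $s$.

\subsection{Further notation}

For $m\ge0$ and $\pi\in\Delta$, we define the aggregate
$Z[m,\pi]=(m,Q[m,\pi])\in\mathcal U$, as well as the total running cost and
the total slack
\[
L[m,\pi]=\sum_{(t,x)\in\T\times S}m(t,x)\,\ell(t,x,\pi(t,x)),\qquad
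R_{u,p}[m,\pi]=\sum_{(t,x)\in\T\times S}m(t,x)\,r_{u,p}(t,x,\pi(t,x)).
\]
When $m=m^\pi$ we simply write $Z[\pi]$, $L[\pi]$, $R_{u,p}[\pi]$. For
$z=(\mu,D)\in\mathcal U$ we put
\[
\Phi(z)=\sum_{s\in\Tb}F(s,\mu(s))+\sum_{t\in\T}\phi(t,D(t)).
\]
The terms of this sum involve distinct variables. Therefore $\Phi$ is proper,
convex and l.s.c., we have
$\Phi^\star(p)=\sum_sF^\star(s,\gamma(s))+\sum_t\phi^\star(t,P(t))$, and
(iv--v) amounts to $p\in\partial\Phi(Z[m,\pi])$.

\begin{remark}\label{rem:empty}
Call $(t,x)$ \emph{empty} for $\pi$ if $m^\pi(t,x)=0$. Changing $\pi$ at empty
points does not change $m^\pi$, by induction on $t$. Hence it does not change
$Z[\pi]$, $L[\pi]$ or $R_{u,p}[\pi]$.
\end{remark}

\section{Potential problem}\label{sec:potential}

The potential problem is
\begin{equation}\label{P}\tag{P}
\inf_{\pi\in\Delta}\ \J(\pi):=L[\pi]+\Phi(Z[\pi]).
\end{equation}
The duality theorem of \cite{BLP} is stated for its version in flux variables,
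\begin{equation}\label{Pt}\tag{\~P}
\inf_{(m,w)}\ \sum_{(t,x)\in\T\times S}
\tilde\ell\big(t,x,m(t,x),w(t,x,\cdot)\big)+\Phi(m,Aw),
\end{equation}
subject to $m(0)=m_0$ and $m(t+1,y)=\sum_xw(t,x,y)$. Here
$Aw(t)=\sum_{x,y}w(t,x,y)\alpha(t,x,y)$, and $\tilde\ell(t,x,\theta,v)$ equals
$\theta\,\ell(t,x,v/\theta)$ if $\theta>0$, equals $0$ if $(\theta,v)=(0,0)$,
and equals $+\infty$ otherwise.

For us this is only a relabeling. The map
\begin{equation}\label{eq:flux}
\pi\mapsto(m^\pi,w^\pi),\qquad w^\pi(t,x,\cdot)=m^\pi(t,x)\,\pi(t,x),
\end{equation}
sends a control to a feasible pair with the same cost. Every feasible pair of
finite cost is reached: take $\pi(t,x)=w(t,x,\cdot)/m(t,x)$ where $m(t,x)>0$,
and any law elsewhere. So \eqref{P} and \eqref{Pt} have the same value. When it
is finite, \eqref{eq:flux} maps the solutions of \eqref{P} onto those of
\eqref{Pt}. Both solution sets are bounded, since all entries lie in $[0,1]$.

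\section{Duality}\label{sec:duality}

\subsection{Dual problems and qualification}

We say that $(u,p)\in\mathcal K$ is a \emph{subsolution} if $u(T)=\gamma(T)$
and $r_{u,p}\ge0$ on $\T\times S\times\Delta(S)$. Taking the infimum over
$\rho$ turns this inequality into the constraint used in \cite{BLP},
\[
u(t,x)+\ell^\star\big(t,x,-\alpha(t,x,\cdot)P(t)-u(t+1,\cdot)\big)\le\gamma(t,x).
\]
The subsolutions form a closed set, because $r_{u,p}(t,x,\rho)$ is affine in
$(u,p)$ for each $\rho\in\dom\ell(t,x,\cdot)$. The dual problem and its reduced
form are
\begin{gather}
\sup_{(u,p)\text{ subsolution}}\ \D(u,p):=\langle m_0,u(0)\rangle-\Phi^\star(p),
\label{D}\tag{D}\\
\sup_{p\in\mathcal U}\ \D(U[p],p).\label{Dt}\tag{\~D}
\end{gather}
We denote by $\kappa[m,\pi]\in\R(\Tb\times S)$ the residual of equation (iii):
\[
\kappa[m,\pi](0)=m_0-m(0),\qquad
\kappa[m,\pi](t+1,y)=\sum_{x\in S}m(t,x)\pi(t,x,y)-m(t+1,y).
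\]
Let $\Pi$ be the non-empty set of controls such that
$\ell(t,x,\pi(t,x))<+\infty$ for all $(t,x)$. From now on we also assume the
following.

\begin{assumption}[Qualification]\label{ass:qualif}
Every sufficiently small $\varepsilon\in\mathcal K$ can be written
\[
\varepsilon=\big(\kappa[m,\pi],\,Z[m,\pi]-z\big),
\qquad\text{with } m\ge0,\quad\pi\in\Pi,\quad z\in\dom\Phi .
\]
\end{assumption}

This is \cite[Assumption~4.1]{BLP}. In the notation used there, $m=m_1$ and
$z=(m_2,D)$, and the signs of $\varepsilon_1(0)$, $\varepsilon_2$,
$\varepsilon_3$ are reversed.

\subsection{The duality gap}

\begin{lemma}\label{lem:gap}
Let $(u,p)$ be a subsolution, and let $m\ge0$, $\pi\in\Delta$,
$z\in\mathcal U$. Omitting the argument $[m,\pi]$, we have in
$\R\cup\{+\infty\}$
\begin{gather}
L+\langle p,Z\rangle+\langle u,\kappa\rangle
=\langle m_0,u(0)\rangle+R_{u,p},\label{eq:sum}\\
L+\Phi(z)+\langle u,\kappa\rangle+\langle p,Z-z\rangle\ge\D(u,p).\label{eq:gap}
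\end{gather}
Equality holds in \eqref{eq:gap} if and only if $R_{u,p}=0$ and
$p\in\partial\Phi(z)$.
\end{lemma}

\begin{proof}
Multiply the definition of $r_{u,p}(t,x,\pi(t,x))$ by $m(t,x)$ and sum:
\[
R_{u,p}=L+\langle P,Q\rangle+\sum_{t\in\T}\Big(
\langle\gamma(t)-u(t),m(t)\rangle
+\langle u(t+1),m(t+1)+\kappa(t+1)\rangle\Big).
\]
The products of $u$ and $m$ telescope to
$\langle u(T),m(T)\rangle-\langle u(0),m(0)\rangle$. Since $u(T)=\gamma(T)$ and
$m(0)=m_0-\kappa(0)$, we get \eqref{eq:sum}. The difference between the two
sides of \eqref{eq:gap} is therefore
\[
R_{u,p}+\big(\Phi(z)+\Phi^\star(p)-\langle p,z\rangle\big).
\]
The first term is nonnegative, and \eqref{eq:FY} applies to the second.
\end{proof}

\begin{corollary}\label{cor:gap}
\begin{enumerate}
\item[\rm(a)] For every control $\pi$ and subsolution $(u,p)$ we have
$\J(\pi)\ge\D(u,p)$, with equality if and only if $R_{u,p}[\pi]=0$ and
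$p\in\partial\Phi(Z[\pi])$.
\item[\rm(b)] Every subsolution satisfies $\D(u,p)\le\D(U[p],p)$.
\item[\rm(c)] For each $c\in\R$, the subsolutions with $\D(u,p)\ge c$ form a
bounded set.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Take $m=m^\pi$ and $z=Z[\pi]$ in \eqref{eq:gap}.

(b) Let $\pi$ be greedy for $p$. By \eqref{eq:sum}, applied to $u$ and to $U[p]$,
\[
\langle m_0,u(0)\rangle\le L[\pi]+\langle p,Z[\pi]\rangle
=\langle m_0,U[p](0)\rangle .
\]

(c) Fix a small $\varepsilon$, and $(m,\pi,z)$ as in
Assumption~\ref{ass:qualif}. By \eqref{eq:gap}, we have
$\langle(u,p),\varepsilon\rangle\ge c-L[m,\pi]-\Phi(z)$, a finite bound
independent of $(u,p)$. Apply this to a small positive and a small negative
multiple of each basis vector of $\mathcal K$.
\end{proof}

\subsection{Penalized problem}

For an integer $k\ge1$ and $(\pi,z)\in\Delta\times\mathcal U$, let
\[
\J_k(\pi,z)=L[\pi]+\Phi(z)+\frac k2\,\big|Z[\pi]-z\big|^2 .
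\]

\begin{lemma}\label{lem:pen}
The function $L$ is l.s.c.\ on $\Delta$, and $\J_k$ attains a finite minimum.
If $(\pi,z)$ is a minimizer and $p=k(Z[\pi]-z)$, then
$\J_k(\pi,z)\le\D(U[p],p)$.
\end{lemma}

\begin{proof}
\emph{Step 1: existence.} Each term $m^\pi(t,x)\,\ell(t,x,\pi(t,x))$ is l.s.c.\
in $\pi$. This is clear where $m^\pi(t,x)>0$. Where $m^\pi(t,x)=0$, it holds
because $\ell(t,x,\cdot)$ is bounded below on $\Delta(S)$. So $L$ is l.s.c.,
hence bounded below on $\Delta$. Fix $z_0\in\dom\Phi$. On the closed unit ball
around $z_0$ we have $\Phi\ge\Phi(z_0)-c$ for some $c\ge0$, and convexity gives
$\Phi(z)\ge\Phi(z_0)-c|z-z_0|$ outside this ball. Since $Z[\pi]$ is bounded,
the proper l.s.c.\ function $\J_k$ has compact sublevel sets. It thus attains a
finite minimum.

\smallskip\noindent
\emph{Step 2: expansion.} Let $(\pi,z)$ be a minimizer, $p=k(Z[\pi]-z)$ and
$u=U[p]$. Write $r=r_{u,p}$ and $R=R_{u,p}$. The numbers $L[\pi]$, $R[\pi]$ and
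$\Phi(z)$ are finite. By \eqref{eq:sum}, for every control $\pi'$ we have
$L[\pi']+\langle p,Z[\pi']\rangle=\langle m_0,u(0)\rangle+R[\pi']$.
Expanding the square in $\J_k(\pi,z')\ge\J_k(\pi,z)$ and in
$\J_k(\pi',z)\ge\J_k(\pi,z)$, we therefore obtain, for all $z'$ and $\pi'$,
\begin{align}
\Phi(z')-\Phi(z)-\langle p,z'-z\rangle+\tfrac k2\,|z'-z|^2&\ge0,\label{eq:varz}\\
R[\pi']-R[\pi]+\tfrac k2\,\big|Z[\pi']-Z[\pi]\big|^2&\ge0.\label{eq:varpi}
\end{align}

\smallskip\noindent
\emph{Step 3: $p\in\partial\Phi(z)$.} Let $\zeta\in\dom\Phi$ and
$\theta\in(0,1)$, and take $z'=z+\theta(\zeta-z)$ in \eqref{eq:varz}. By
convexity,
$\theta\big(\Phi(\zeta)-\Phi(z)-\langle p,\zeta-z\rangle\big)+O(\theta^2)\ge0$.
Divide by $\theta$ and let $\theta\to0$.

\smallskip\noindent
\emph{Step 4: $R[\pi]=0$.} Let $\hat\pi$ be greedy for $p$. By
Remark~\ref{rem:empty}, we may assume that $\pi=\hat\pi$ at all empty points of
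$\pi$; this affects neither $p$ nor the minimality of $(\pi,z)$. Suppose that
$r(t,x,\pi(t,x))>0$ for some $(t,x)$, and choose such a point with $t$ maximal.
It is not empty, so
\[
a:=m^\pi(t,x)\,r(t,x,\pi(t,x))\in(0,+\infty).
\]
For $\theta\in(0,1)$, let $\pi'$ agree with $\pi$ except at this point, where
\[
\pi'(t,x)=(1-\theta)\,\pi(t,x)+\theta\,\hat\pi(t,x).
\]
We compare $R[\pi']$ and $R[\pi]$ term by term. After time $t$, the slacks of
both controls vanish, so the change of distribution has no effect. Up to time
$t$ included, the two distributions coincide. Thus only the term indexed by
$(t,x)$ changes. It decreases by at least $\theta a$, because $r(t,x,\cdot)$ is
convex and vanishes at $\hat\pi(t,x)$. As $Z$ is polynomial in the control,
\eqref{eq:varpi} gives $-\theta a+O(\theta^2)\ge0$. This is false for small
$\theta$.

\smallskip\noindent
\emph{Step 5: conclusion.} By Steps 3 and 4, equality holds in \eqref{eq:gap}
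for $m=m^\pi$. Hence
$\D(u,p)=L[\pi]+\Phi(z)+k|Z[\pi]-z|^2\ge\J_k(\pi,z)$.
\end{proof}

\subsection{Duality result}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:convex} and~\ref{ass:qualif}, the problems
\eqref{P}, \eqref{Pt}, \eqref{D} and \eqref{Dt} have the same finite value, and
each has a non-empty bounded set of solutions. If $(u,p)$ solves \eqref{D},
then $p$ solves \eqref{Dt}. If $p$ solves \eqref{Dt}, then $(U[p],p)$ solves
\eqref{D}.
\end{theorem}

\begin{proof}
Let $(\pi_k,z_k)$ minimize $\J_k$, and put $p_k=k(Z[\pi_k]-z_k)$ and
$u_k=U[p_k]$. By Lemma~\ref{lem:pen},
\begin{equation}\label{eq:lower}
\D(u_k,p_k)\ge\J_k(\pi_k,z_k)\ge\min\J_1 .
\end{equation}
So $(u_k,p_k)$ is bounded, by Corollary~\ref{cor:gap}(c). Along a subsequence,
$\pi_k$ tends to a control $\pi$ and $(u_k,p_k)$ tends to a subsolution
$(u,p)$. Then $z_k=Z[\pi_k]-p_k/k$ tends to $Z[\pi]$. Since $L$, $\Phi$ and
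$\Phi^\star$ are l.s.c.,
\[
\J(\pi)\le\liminf\big(L[\pi_k]+\Phi(z_k)\big)
\le\limsup\D(u_k,p_k)\le\D(u,p).
\]
By Corollary~\ref{cor:gap}(a), $\pi$ solves \eqref{P}, $(u,p)$ solves
\eqref{D}, and the two values are equal. They are finite, since $\J>-\infty$
and $\D<+\infty$. The solution set of \eqref{D} is bounded by
Corollary~\ref{cor:gap}(c). The claims on \eqref{Dt} follow from
Corollary~\ref{cor:gap}(b), because every pair $(U[p],p)$ is a subsolution.
The remaining claims on \eqref{P} and \eqref{Pt} follow from
Section~\ref{sec:potential}.
\end{proof}

\section{Equilibria and solutions of the potential problems}\label{sec:mfg}

\begin{proposition}\label{prop:char}
A tuple $(m,\pi,u,p)$ solves \eqref{MFG} if and only if the following three
conditions hold:
\begin{enumerate}
\item[\rm(a)] $\pi$ solves \eqref{P} and $m=m^\pi$;
\item[\rm(b)] $p$ solves \eqref{Dt} and $u=U[p]$;
\item[\rm(c)] equation {\rm(ii)} holds at the empty points of $\pi$.
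\end{enumerate}
\end{proposition}

\begin{proof}
On both sides we have $m=m^\pi$, $u=U[p]$ and condition (c), so we may assume
them. What remains of \eqref{MFG} is equation (ii) at the non-empty points,
that is, $R_{u,p}[\pi]=0$, together with $p\in\partial\Phi(Z[\pi])$. By
Corollary~\ref{cor:gap}(a), this is equivalent to $\J(\pi)=\D(u,p)$. By
Theorem~\ref{thm:main}, the latter holds exactly when $\pi$ and $p$ are optimal.
\end{proof}

Through \eqref{eq:flux} and Theorem~\ref{thm:main}, the proposition also
relates equilibria to the solutions of \eqref{Pt} and \eqref{D}, in both
directions.

\begin{corollary}\label{cor:exist}
The system \eqref{MFG} has a solution.
\end{corollary}

\begin{proof}
Take solutions $\pi$ of \eqref{P} and $p$ of \eqref{Dt}. At the empty points,
replace $\pi$ by a control which is greedy for $p$. By Remark~\ref{rem:empty}
and Proposition~\ref{prop:char}, $(m^\pi,\pi,U[p],p)$ solves \eqref{MFG}.
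\end{proof}

\begin{proposition}\label{prop:unique}
If $F$ and $\phi$ are differentiable in their last variable, then all solutions
of \eqref{MFG} have the same component $(u,p)$. If in addition each
$\ell(t,x,\cdot)$ is strictly convex, then the solution is unique.
\end{proposition}

\begin{proof}
Let $(m,\pi,u,p)$ and $(m',\pi',u',p')$ be solutions. By
Proposition~\ref{prop:char} and Theorem~\ref{thm:main},
$\J(\pi)=\D(u,p)=\D(u',p')$. Corollary~\ref{cor:gap}(a) gives
$p=\nabla\Phi(Z[\pi])=p'$, and so $u=U[p]=u'$. Under strict convexity each
$r_{u,p}(t,x,\cdot)$ has a single minimizer, so $\pi=\pi'$ and $m=m'$.
\end{proof}

\begin{remark}[A weaker qualification]
Assumption~\ref{ass:qualif} forces $m_0$ to have full support. By conservation
of mass, it also excludes a prescribed terminal distribution. It was used only
in Corollary~\ref{cor:gap}(c), and it can be relaxed in a way familiar from
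convex duality. Assume instead that the convex cone $C$ generated by
\[
\{\,Z[\pi]-z \mid \pi\in\Pi,\ z\in\dom\Phi\,\}
\]
is a linear subspace. (Assumption~\ref{ass:qualif} gives $C=\mathcal U$.)
By Remark~\ref{rem:empty} we can take $\pi_k\in\Pi$, so that $p_k\in C$. By
\eqref{eq:gap} and \eqref{eq:lower}, the sequence $\langle p_k,e\rangle$ is
bounded below for each generator $e$, hence for each $e\in C=-C$. So $p_k$ is
bounded, and so is $U[p_k]$, by backward induction in (i). Therefore
Theorem~\ref{thm:main} and the results of this section still hold, except for
the boundedness of the dual solution sets.

This covers every $m_0$ when $\Phi$ is finite. It also covers the planning
problem in which $\dom\ell(t,x,\cdot)=\Delta(S)$, $F(T,\cdot)$ is the indicator
function of a single law with full support, and the other potentials are
finite. In that case $C=\{(\mu,D)\mid\sum_x\mu(T,x)=0\}$.
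\end{remark}

\end{document}
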